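# SHARP BOUNDS ON EIGENVALUE MULTIPLICITIES OF CLAMPED PLATES SUBJECT TO THICKNESS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the largest possible multiplicity of the $k$-th eigenvalue of a clamped Kirchhoff plate whose thickness lies between $1$ and $R$. On a fixed bounded Lipschitz domain, for all large $R$ and all $k$, it is of order $R^{3/2}(k+\sqrt k\,\log R)$, and this order is attained by smooth thicknesses. The case $k=1$ gives the best order, over all such plates, of the cluster bound assumed in the design algorithm of Wardi and Polak.

## 1. Introduction

The cost of designing a structure under a frequency constraint depends on how many modes share the lowest frequency. A simple eigenvalue contributes one gradient to the search direction computation. An eigenvalue of multiplicity $m$ contributes an $m\times m$ matrix of gradients [H1]. Wardi and Polak [W1] gave an algorithm for beams, plates and similar structures which, at each step, uses the whole cluster of eigenvalues at the bottom of the spectrum. Their Assumption 4.1 postulates a bound on the size of this cluster, and their convergence theorem in the sequence space topology concerns bounded sequences of designs. It is therefore natural to ask how small a cluster can be guaranteed by a bound on the design.

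For the clamped beam, on which the exposition in [W1] is based, the eigenvalues are simple [L1]. For uniform membranes, a recent preprint [C1] shows that the largest multiplicity of the $k$-th eigenvalue, $k\ge3$, is $k$. Less is known about plates. The first eigenvalue of a uniform clamped annulus can be multiple [C3]. For the uniform clamped disc, multiplicities were bounded by six in [L3] and by four in [M1]. In [C4] we find arbitrarily large multiplicities for Laplacians in dimension at least three, obtained by a limiting process which does not estimate the coefficients. For a plate with thickness between $1$ and $R$, comparison with the uniform plate bounds the multiplicity of the $k$-th eigenvalue by $CkR^2$. We know of no published result giving the true order.

This paper presents matching upper and lower bounds for clamped plates on a fixed bounded Lipschitz domain, with $R$ large. Up to constants in its endpoints, the range of the $k$-th eigenvalue $\lambda$ is $[k^2/R,\ k^2R^2\log^4R]$. In this range the largest multiplicity is of order

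$$\min\{(R\lambda)^{1/2},\ kR^{3/2}+R\lambda^{1/4}\}.$$

In particular, the fundamental frequency can have multiplicity of order $R^{3/2}\log R$, and no more. The extremal thicknesses are smooth, and the entries of their matrix of gradients are linearly independent, apart from symmetry.

Several known ideas are used. The upper bound uses the subdivision method of Birman and Solomyak [B1]. The examples use ribbed plates [C2], the realization of arbitrary stiffness tensors by laminates due to Milton and Cherkaev [M3], the frequency cascades found in counterexamples to unique continuation [P1, M2, F1], and the transversality method of Colin de Verdière [C4, C5]. The versions that we need are proved in the Appendix.

## 2. Formulation of the Problem

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain, and let $V\triangleq H_0^2(\Omega)$. Functions in $V$ are extended by zero. Fix a Poisson ratio $\nu\in(-1,1)$. For a symmetric $2\times2$ matrix $\kappa$, let $\mathbb C\kappa\triangleq(1-\nu)\kappa+\nu(\operatorname{tr}\kappa)I$. In suitable units, a clamped plate of thickness $h$ has the forms

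$$a_h(y,v)\triangleq\int_\Omega h^3\,\mathbb C\nabla^2y:\nabla^2v,\qquad b_h(y,v)\triangleq\int_\Omega hyv. \tag{2.1}$$

The eigenvalues of $a_h=\lambda b_h$ on $V$, repeated according to multiplicity, are denoted by $\lambda^1(h)\le\lambda^2(h)\le\cdots$. The design problem of [W1], with the least thickness scaled to $1$, is

$$\min\Big\{\int_\Omega h\ \Big|\ h\ge1,\ \ \psi(h)\triangleq\bar\lambda-\lambda^1(h)\le0\Big\}. \tag{2.2}$$

For a tolerance $\varepsilon\ge0$, the number of modes used by the algorithm is

$$J(h,\varepsilon)\triangleq\min\{j\mid\lambda^{j+1}(h)-\lambda^j(h)>\varepsilon\}. \tag{2.3}$$

Assumption 4.1 of [W1] requires that $J(h_i,\varepsilon_0)<j_0$ along the iterates $h_i$.

Let $u_1,\dots,u_m$ be a $b_h$-orthonormal basis of the eigenspace of an eigenvalue $\lambda$. Its *sensitivities* are the functions

$$\xi_{ij}\triangleq3h^2\,\mathbb C\nabla^2u_i:\nabla^2u_j-\lambda u_iu_j\in L^1(\Omega). \tag{2.4}$$

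We call them *independent* if those with $i\le j$ are linearly independent. This property does not depend on the basis. For $\lambda=\lambda^1(h)$, the set of gradients used in [W1] with $\varepsilon=0$ is

$$G_0\psi(h)=\Big\{-\sum X_{ij}\xi_{ij}\ \Big|\ X=X^T\ge0,\ \operatorname{tr}X=1\Big\}. \tag{2.5}$$

We shall study these objects on the set

$$\mathcal H_R\triangleq\{h\in L^\infty(\Omega)\mid1\le h\le R\},\qquad R\ge2.$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\Omega$ and $\nu$. We write $X\asymp Y$ when $cY\le X\le CY$. The following standard properties of Lipschitz domains will be used.

(G1) For every $\delta>0$, the $\delta$-neighborhood of $\partial\Omega$ has area at most $C(\delta+\delta^2)$.

(G2) For small $\delta$ and every $y\notin\Omega$, $|B(y,\delta)\setminus\Omega|\ge c\delta^2$.

(G3) For small $\delta$, the set $\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)<\delta\}$ contains at least $c/\delta$ disjoint discs of radius $c\delta$.

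## 3. Homogenization of Plates: A Summary

Our examples are first built from composites. A *tensor* is a symmetric, positive definite linear map on the space of symmetric $2\times2$ matrices. For such matrices $P,P'$, we denote the map $\kappa\mapsto(P':\kappa)P$ by $P\otimes P'$.

A *pair* $\pi=(D,\rho)$ consists of a measurable tensor field and a measurable density, both lying between $M^{-1}$ and $M$ for some $M$. This $M$ is fixed along any sequence of pairs. The forms $a_\pi,b_\pi$ and the eigenvalues $\lambda^j(\pi)$ are defined as in Section 2, with $(D,\rho)$ in place of $\pi_h\triangleq(h^3\mathbb C,h)$.

**Definition 3.1:** We write $\pi_n\to\pi$ if $\rho_n\to\rho$ weak* and $D_n$ H-converges to $D$. The latter means that, for each $f\in V'$, the solutions of $a_{\pi_n}(y_n,\cdot)=f$ and $a_\pi(y,\cdot)=f$ satisfy $y_n\rightharpoonup y$ in $V$ and $D_n\nabla^2y_n\rightharpoonup D\nabla^2y$ in $L^2$. □

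The following facts are found in [Z1, A1, B2, L2].

**Proposition 3.1:**

a) For fixed $M$, the pairs form a compact metrizable space. Convergence almost everywhere implies convergence in this space.

b) If two convergent sequences agree on an open set, then so do their limits.

c) Let $\pi_n\to\pi$, and suppose that $a_{\pi_n}(y_n,\cdot)$ and $a_{\pi_n}(v_n,\cdot)$ converge strongly in $V'$. Then $y_n,v_n$ converge weakly in $V$ to the solutions $y,v$ of the limit equations, and $D_n\nabla^2y_n:\nabla^2v_n\to D\nabla^2y:\nabla^2v$ as distributions.

d) Let constant pairs $(A,\rho_A)$ and $(B,\rho_B)$ alternate in layers with unit normal $e$, in proportions $f$ and $1-f$. As the period tends to zero, they converge to the *laminate* $(D,\ f\rho_A+(1-f)\rho_B)$. Here $D\kappa:\kappa$ is the minimum of $fA\kappa_A:\kappa_A+(1-f)B\kappa_B:\kappa_B$ subject to $f\kappa_A+(1-f)\kappa_B=\kappa$ and $\kappa_A-\kappa_B\in\mathbb R\,ee^T$. □

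We need two classical forms of the rule in d). First, every tensor can be written uniquely as

$$D\kappa:\kappa=\alpha^{-1}(\kappa_{11}+\beta\cdot\kappa')^2+S\kappa'\cdot\kappa',\qquad\kappa'\triangleq(\kappa_{12},\kappa_{22}), \tag{3.1}$$

with $\alpha>0$, $\beta\in\mathbb R^2$ and $S$ positive definite. Lamination with normal $(1,0)$ forms convex combinations of the coordinates $(\alpha,\beta,S)$.

Second, suppose that $B-A$ is definite. Laminate $B$ with $A$, laminate the result with $A$, and so on, with normals $e_i$. Let $P_i\triangleq e_ie_i^T$, and let $f_i$ be the final proportion of the material added at step $i$, with $f\triangleq\sum f_i<1$. The resulting tensor $D$ satisfies

$$(1-f)(D-A)^{-1}=(B-A)^{-1}+\sum_if_i\,\frac{P_i\otimes P_i}{AP_i:P_i}. \tag{3.2}$$

**Definition 3.2:** For $R>4$, $\mathcal L_R$ is the smallest set of constant pairs which contains $\pi_2$ and $\pi_{R/2}$ and is closed under lamination. □

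The next result is deduced from Proposition 3.1 in the Appendix.

**Proposition 3.2:**

a) If $\pi_n\to\pi$, then $\lambda^j(\pi_n)\to\lambda^j(\pi)$ for every $j$.

b) If $\pi_n\to\pi$, $\sigma\in\mathbb R$, and $g_n\to g\in C_c^\infty(\Omega)$ uniformly, then $(e^{\sigma g_n}D_n,e^{g_n}\rho_n)\to(e^{\sigma g}D,e^g\rho)$.

c) If $\pi(x)\in\mathcal L_R$ almost everywhere, then $\pi_{h_n}\to\pi$ for some $h_n\in C^\infty(\mathbb R^2)$ with $2\le h_n\le R/2$. □

## 4. The Bounds

We define

$$\Phi(k,\lambda,R)\triangleq\min\{(R\lambda)^{1/2},\ kR^{3/2}+R\lambda^{1/4}\}. \tag{4.1}$$

Before stating the bounds, we describe the four stages in the construction of the examples. All proofs are in the Appendix.

The first stage identifies the available composites. It is a version of the theorem of [M3] in which the density is also controlled.

**Proposition 4.1:** For every $\Lambda>1$ there is a $K=K(\Lambda,\nu)$ such that $(D,\rho)\in\mathcal L_R$ whenever, for some $t$,

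$$\Lambda^{-1}tI\le D\le\Lambda tI,\qquad4\le\rho\le R/4,\qquad K\le t\le R^2\rho/K.\qquad\square \tag{4.2}$$

The second stage produces a cell whose fundamental mode exerts no force and no moment on its surroundings. Let $\mathbb B$ be the open unit disc.

**Proposition 4.2:** There exist a pair $(D_*,\rho_*)$ on $\mathbb B$, with $\rho_*\ge1$, and a function $u\in C^\infty(\mathbb R^2)$, zero outside $\mathbb B$ and nonzero almost everywhere in $\mathbb B$, such that

a) $\int_{\mathbb B}D_*\nabla^2u:\nabla^2v=\int_{\mathbb B}\rho_*uv$ for all $v\in H^2(\mathbb R^2)$;

b) $\int_{\mathbb B}D_*\nabla^2v:\nabla^2v\ge8\int_{\mathbb B}\rho_*v^2$ for all $v\in H_0^2(\mathbb B)$ with $\int_{\mathbb B}\rho_*uv=0$. □

Since a) places no boundary condition on $v$, copies of $u$ in different cells do not interact. In the third stage we set many cells in a frame which is stiff enough to keep their common eigenvalue at index $k$.

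**Proposition 4.3:** There are $c_0,C_0>0$, depending only on $\Omega$ and $\nu$, with the following property. Suppose that

$$k\ge1,\qquad R\ge C_0,\qquad C_0k^2/R\le\lambda\le c_0k^2R^2\log^4R. \tag{4.3}$$

Then $c_0\Phi(k,\lambda,R)\ge k$. For every integer $m$ with $k\le m\le c_0\Phi(k,\lambda,R)$, there are a pair $\pi=(D,\rho)$ and open discs $U_1,\dots,U_m$, with disjoint closures contained in $\Omega$, such that

a) $(D(x),\rho')\in\mathcal L_R$ for almost every $x$ and all $\rho'\in[\rho(x)/2,2\rho(x)]$;

b) $\lambda^k(\pi)=\lambda$, and the eigenspace is spanned by smooth functions $u_1,\dots,u_m$, with $u_i$ zero outside $U_i$ and nonzero almost everywhere in $U_i$;

c) outside the discs, $D$ and $\rho$ agree with a tensor field and a positive function which are real analytic on $\mathbb R^2$. □

Replacing the composite by a plate will generally split the eigenvalue. The fourth stage shows that the splitting can be undone exactly.

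**Proposition 4.4:** Suppose that a pair satisfies a)–c) of Proposition 4.3. Then there is an $h\in C^\infty(\mathbb R^2)$, with $1<h<R$, such that $\lambda^k(h)=\lambda$ has multiplicity exactly $m$ and independent sensitivities. □

We can now state the main results. The second follows at once from Propositions 4.3 and 4.4.

**Theorem 4.1:** Let $R\ge2$, $h\in\mathcal H_R$, $k\ge1$ and $\lambda=\lambda^k(h)$. Then

$$ck^2/R\le\lambda\le Ck^2R^2\log^4R, \tag{4.4}$$

$$\#\{j\mid\lambda^j(h)\le2\lambda\}\le C\,\Phi(k,\lambda,R).\qquad\square \tag{4.5}$$

**Theorem 4.2:** Suppose that (4.3) holds, and let $m$ be any integer in the nonempty range $k\le m\le c_0\Phi(k,\lambda,R)$. Then there is a smooth $h$, with $1<h<R$, such that $\lambda^k(h)=\lambda$ has multiplicity exactly $m$ and independent sensitivities. □

**Corollary 4.1:** Let $R\ge C_0$, and take all suprema over $h\in\mathcal H_R$.

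a) For every $k\ge1$,

$$\sup\lambda^k(h)\asymp k^2R^2\log^4R,\qquad\sup\big(\text{multiplicity of }\lambda^k(h)\big)\asymp R^{3/2}\big(k+\sqrt k\,\log R\big).$$

b) For every $\varepsilon\ge0$,

$$cR^{3/2}\log R\le\sup J(h,\varepsilon)\le C\big(R^{3/2}\log R+\varepsilon R\big).$$

c) $\sup\dim G_0\psi(h)\asymp R^3\log^2R$.

The same statements hold when the suprema are restricted to smooth $h$. □

Thus Assumption 4.1 of [W1] holds automatically along bounded sequences of plates. For fixed $\varepsilon_0$ and large $R$, the least $j_0$ valid throughout $\mathcal H_R$ is of order $R^{3/2}\log R$, and reducing $\varepsilon_0$ does not lower this order. For fixed $\bar\lambda$ and large $R$, the extremal plates are feasible for (2.2). If we also require the frequency constraint to be active, the two theorems give the order $(R\bar\lambda)^{1/2}$ for the largest multiplicity.

**Remark:** The exponents can be read off from the construction. A cell of radius $\ell$, stiffness of order $1$ and density of order $R$ has eigenvalue of order $1/(R\ell^4)$. A ribbed frame whose density decays exponentially away from the edge, on a length scale $\delta$, has first eigenvalue of order $R^2\delta^{-4}$. The benefit of such tapering is familiar for cantilevers [K1]. The layer of width $\delta$ along the edge then holds $R^{3/2}/\delta$ cells. Since the density cannot fall by more than a factor $R$, the smallest usable $\delta$ is of order $1/\log R$. □

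## 5. Conclusion

For clamped plates, a large bound $R$ on the thickness ratio limits the number of modes at the fundamental frequency to the order $R^{3/2}\log R$, and no smaller order is valid. The dimension of the set of gradients can reach the square of this order.

These are worst case statements over the design set of the Kirchhoff model. The examples are obtained from fine composites, and we do not estimate the derivatives of their thickness. We do not claim that they are optimal for (2.2), or that the algorithm reaches them from a uniform initial design.

## Appendix A: Proofs

For a bilinear form $a$, we abbreviate $a(v,v)$ to $a(v)$.

### A1. Proof of Proposition 3.2

a) Let $T_n,T$ be the solution operators of $a_{\pi_n},a_\pi$, regarded as compact positive operators on $L^2(\Omega)$. By Proposition 3.1 c), $f_n\rightharpoonup f$ in $L^2$ implies $T_nf_n\to Tf$ in $L^2$. Hence $T_n\to T$ in norm, and so $T_n^{1/2}\to T^{1/2}$ in norm. Since $T^{1/2}$ is compact and $\rho_n\to\rho$ weak*, the operators $T_n^{1/2}\rho_nT_n^{1/2}$ converge in norm to $T^{1/2}\rho T^{1/2}$. Their eigenvalues are the numbers $1/\lambda^j(\pi_n)$.

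b) A uniformly small change in the tensor causes a small change of the solution in $V$. We may therefore take $g_n=g$. Put $\gamma=e^{\sigma g}$, and let $y$ solve the equation with tensor $\gamma D$ and load $f$. Define $y_n$ by $a_{\pi_n}(y_n,\cdot)=a_\pi(y,\cdot)$. Then $y_n\rightharpoonup y$, and $M_n\triangleq D_n\nabla^2y_n-D\nabla^2y\rightharpoonup0$. For $v\in V$,

$$\int\gamma M_n:\nabla^2v=\int M_n:\big(\gamma\nabla^2v-\nabla^2(\gamma v)\big).$$

The expression in parentheses defines a compact map from $V$ to $L^2$. Thus $y_n$ solves the equation with tensor $\gamma D_n$ and a load which tends strongly to $f$. This proves b).

c) Let $\mathcal C$ be the closure of the set of $\pi_h$ with $h$ smooth and $2\le h\le R/2$. By Proposition 3.1 a), it contains $\pi_h$ for every measurable $h$ with these bounds. By parts a) and b) of that proposition, $\mathcal C$ is closed under patching on finitely many disjoint open sets which cover $\Omega$ up to a null set. By part d), it contains $\mathcal L_R$. Hence it contains all $\mathcal L_R$-valued pairs which are constant on the squares of a grid. Every measurable $\mathcal L_R$-valued pair is an almost everywhere limit of these. □

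### A2. Proof of Proposition 4.1

**Fact A2.1:** For every $\Lambda>1$ there is an $\epsilon>0$ such that, if $A\le\epsilon I$ and $B\ge\epsilon^{-1}I$ are tensors, then every tensor between $\Lambda^{-1}I$ and $\Lambda I$ is obtained from $A$ and $B$ by finitely many laminations.

*Proof:* Call a tensor *hinged* if it has the form $(\sum_{i=1}^3\tau_iP_i\otimes P_i)^{-1}$, where $\tau_i>0$ and $P_i=e_ie_i^T$ for three pairwise nonparallel unit vectors. Taking $f_i=\tau_iAP_i:P_i$ in (3.2), we obtain laminates of $A$ and $B$ which tend to any given hinged tensor as $\epsilon\to0$. The convergence is uniform in $A$ and $B$.

The energy of a hinged tensor at $\kappa=\sum c_iP_i$ is $\sum c_i^2/\tau_i$. With normals parallel to $(1,0)$, $(z,1)$ and $(z',1)$, where $z\ne z'$, this is

$$\alpha^{-1}\big(\kappa_{11}-(z+z')\kappa_{12}+zz'\kappa_{22}\big)^2+s(\kappa_{12}-z\kappa_{22})^2+s'(\kappa_{12}-z'\kappa_{22})^2,$$

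with $\alpha,s,s'>0$ arbitrary.

Let $W$ be the convex hull of these tensors in the coordinates (3.1). Its closure contains $(0,\beta,0)$ whenever $\beta_1^2>4\beta_2$. By convexity it contains $(0,\beta,0)$ for every $\beta$. Letting $\alpha$ or $s$ tend to infinity shows that its recession cone contains every $(\alpha,0,S)$ with $\alpha\ge0$ and $S\ge0$. Therefore every tensor lies in the interior of $\overline W$, which is the interior of $W$.

By compactness, the tensors between $\Lambda^{-1}I$ and $\Lambda I$ lie in the interior of the convex hull of finitely many hinged tensors. They remain in the hull when these are replaced by sufficiently close laminates of $A$ and $B$. Convex combinations in the coordinates (3.1) are themselves laminates. □

It remains to produce a soft and a stiff laminate of density $\rho$. Let $\theta=(\rho-2)/(R/2-2)$ be the required proportion of the thick phase, so that $\rho/R\le\theta\le1/2$. Fix three pairwise nonparallel normals, take equal $f_i$ in (3.2), and put $H=\frac13\sum P_i\otimes P_i$. Since $\mathbb CP_i:P_i=1$, the positive definite map $\mathbb C^{1/2}H\mathbb C^{1/2}$ has trace one. Hence $H\le(1-\gamma)\mathbb C^{-1}$ for some $\gamma\in(0,1)$.

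With the thin phase in the role of $A$, (3.2) gives

$$\theta(D_--8\mathbb C)^{-1}\ge(1-\theta)H/8,$$

so that $D_-\le8(\mathbb C+H^{-1})$. With the thick phase in that role, and $h_+=R/2$, it gives

$$(1-\theta)(h_+^3\mathbb C-D_+)^{-1}\ge h_+^{-3}(\mathbb C^{-1}-\theta H)\ge h_+^{-3}(1-\theta+\theta\gamma)\mathbb C^{-1}.$$

Thus $D_+\ge\gamma\theta h_+^3\mathbb C\ge cR^2\rho I$.

If $K$ is large, (4.2) allows us to apply Fact A2.1 to $D_-/t$ and $D_+/t$. All the resulting laminates have density $\rho$. □

### A3. Proof of Proposition 4.2

We use polar coordinates $(r,\theta)$ and put $s=\log r$. In the polar frame, the components of $\kappa=\nabla^2v$ are given by

$$r^2\kappa_{rr}=v_{ss}-v_s,\qquad r^2\kappa_{r\theta}=v_{s\theta}-v_\theta,\qquad r^2\kappa_{\theta\theta}=v_{\theta\theta}+v_s. \tag{A3.1}$$

For a function $a(s)\in[1,9]$, define

$$D^0\kappa:\kappa\triangleq\kappa_{rr}^2+(1+a)\kappa_{r\theta}^2+a\kappa_{\theta\theta}^2,\qquad Lv\triangleq\operatorname{div}\operatorname{div}(D^0\nabla^2v).$$

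Then $I\le D^0\le9I$, and $D^0=I$ where $a=1$. By (A3.1), $r^4L$ is $(\partial_s^2+a\partial_\theta^2)(\partial_s^2+\partial_\theta^2)$ plus terms of order at most three. Those terms are of even order in $\theta$, and their coefficients are functions of $s$ bounded by $C(1+|a'|)$.

Consider $v=\chi(s)e^{\phi(s)}\cos n\theta$, with $\phi'=-np(s)$. Suppose that the $i$-th derivatives of $\chi,p,a$ are $O(n^{i/2})$ for all $i\ge0$. Then

$$r^2(\kappa_{rr},\kappa_{r\theta},\kappa_{\theta\theta})=n^2e^\phi\big[\chi\,(p^2\cos n\theta,\ p\sin n\theta,\ -\cos n\theta)+O(n^{-1/2})\big], \tag{A3.2}$$

$$r^4Lv=n^4e^\phi\big[(p^2-1)(p^2-a)\chi+O(n^{-1/2})\big]\cos n\theta. \tag{A3.3}$$

The error term in (A3.3) depends only on $s$.

**Step 1: The function $u$.** Let $n_0$ be a large integer, and put

$$n_j=2^jn_0,\qquad s_j=-4\sum_{i\ge j}n_i^{-1/2}.$$

All transitions below use rescaled copies of one smooth step function, strictly monotone inside its interval and flat at the ends. The constants in the estimates are then independent of $j$ and $n_0$.

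For $s\le s_0$, let $a=1$ and $u=e^{\phi_0}\cos n_0\theta$, with $\phi_0'=-n_0p$. In the *core* $s\le s_0-n_0^{-1/2}$, take $p=-1$, so that $u$ is a harmonic polynomial. In the *turning annulus* $s_0-n_0^{-1/2}\le s\le s_0$, let $p$ rise from $-1$ to $1$.

Divide $[s_j,s_{j+1}]$ into four intervals $I_1,\dots,I_4$ of length $n_j^{-1/2}$. At its left end we have $a=1$ and $u=e^{\phi_j}\cos n_j\theta$, with $\phi_j'=-n_j$.

(i) On $I_1$, let $\phi_j'=-n_jp$, where $p$ rises from $1$ to $3$, and let $a=p^2$.

(ii) On the *crossing annulus* $I_2\cup I_3$, let $a=9$ and $\phi_j'=-3n_j$. Let $\phi_{j+1}$ have slope $-n_{j+1}=-2n_j$ and equal $\phi_j$ at the common end of $I_2$ and $I_3$. Set
$$u=\chi e^{\phi_j}\cos n_j\theta+\tilde\chi e^{\phi_{j+1}}\cos n_{j+1}\theta,$$
where $\tilde\chi$ rises from $0$ to $1$ on $I_2$, and $\chi$ falls from $1$ to $0$ on $I_3$.

(iii) On $I_4$, let $u=e^{\phi_{j+1}}\cos n_{j+1}\theta$ with the same slope, and let $a$ return to $1$.

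Write $n=n_j$ on $[s_j,s_{j+1}]$, and $n=n_0$ for $s\le s_0$. Let $A(s)$ be $e^{\phi_0}$ for $s\le s_0$, $e^{\phi_j}$ on $I_1\cup I_2$, and $e^{\phi_{j+1}}$ on $I_3\cup I_4$. On a crossing annulus, $A$ is the larger of the two exponentials.

The function $A$ decreases for $s\ge s_0$, and $A(s_{j+1})\le e^{-4\sqrt{n_j}}A(s_j)$. Consequently $u$ and $D^0\nabla^2u$, extended by zero, are smooth on $\mathbb R^2$. On each circle $0<r<1$, $u$ is a nonzero trigonometric polynomial.

Let $\mathcal T$ be the part of the turning annulus where $|p|\le1/2$. We claim that, for large $n_0$,

$$r^2|\nabla^2u|\ge cn^2A\quad\text{outside }\mathcal T. \tag{A3.4}$$

Where there is only one frequency, this follows directly from (A3.2). On a crossing annulus, the leading term is $n^2$ times

$$X(9\cos y,\ 3\sin y,\ -\cos y)+4Y(\cos2y,\ \sin2y,\ -\cos2y), \tag{A3.5}$$

where $y=n\theta$, $X,Y\ge0$ and $\max(X,Y)=A$. If this vector vanishes, its first and third components give $X\cos y=Y\cos2y=0$. If $X\ne0$, then $\cos y=0$ and $Y=0$, so the second component is nonzero. If $X=0$, the vector is clearly nonzero. Compactness now gives (A3.4).

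**Step 2: The exact equation.** For $s\le s_0$ we have $Lu=\mu(s)u$, where

$$\mu=r^{-4}n^4\big[(p^2-1)^2+O(n^{-1/2})\big],$$

and $\mu=0$ in the core. Put $\rho_*=\max(1,\mu)$ for $s\le s_0$, and $\rho_*=1$ for $s>s_0$. For large $n_0$, the residual $\rho_*u-Lu$ vanishes on $\mathcal T$. Elsewhere, by (A3.3), it is a sum of at most two terms $E(s)\cos n'\theta$, with $n'\in\{n,2n\}$ and $|E|\le Cr^{-4}n^{7/2}A$.

For smooth $v$, (A3.1) gives $v_{\theta\theta\theta}+v_\theta=r^2(\partial_\theta\kappa_{\theta\theta}-\kappa_{r\theta})$. Hence, on each circle,

$$\int v\cos n'\theta\,d\theta=-\frac{r^2}{n'^3-n'}\int\big(n'\kappa_{\theta\theta}\cos n'\theta+\kappa_{r\theta}\sin n'\theta\big)\,d\theta.$$

It follows that there is a symmetric matrix field $T$, zero on $\mathcal T$, such that

$$\int T:\nabla^2v=\int(\rho_*u-Lu)v\quad\text{for all }v\in C_c^\infty(\mathbb R^2),$$

with $|T|\le Cr^{-2}n^{3/2}A$. By (A3.4), $|T|\le Cn_0^{-1/2}|\nabla^2u|$.

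Now write $\kappa=\nabla^2u$, which is nonzero almost everywhere, and set

$$D^1\triangleq D^0+\frac{T\otimes\kappa+\kappa\otimes T}{|\kappa|^2}-\frac{(T:\kappa)\,\kappa\otimes\kappa}{|\kappa|^4}.$$

For large $n_0$ we have $I/2\le D^1\le10I$. Also $D^1\kappa=D^0\kappa+T$, so a) holds for $D^1$.

Let $\Pi(x)$ be the orthogonal projection onto the orthogonal complement of $\nabla^2u(x)$. Then a) also holds for $D^1+\tau\Pi$, for every $\tau>0$. We shall show that b) holds when $\tau$ is large. Denote the forms of $(D^1,\rho_*)$ by $a^1$ and $b^1$.

**Step 3: Rigidity.** Let $\mathcal Z\triangleq\{v\in H_0^2(\mathbb B)\mid\Pi\nabla^2v=0\}$. For $v\in\mathcal Z$ we have $\nabla^2v=\zeta\nabla^2u$ with a scalar function $\zeta$.

Let $e$ be a constant vector, and suppose that $\nabla\partial_eu\ne0$ at some point. Take $\partial_eu$ as the first of two local coordinates. Since $\nabla\partial_ev=\zeta\nabla\partial_eu$, the function $\partial_ev$ depends only on that coordinate, and therefore so does $\zeta$. In particular, $\zeta$ is locally constant where $\det\nabla^2u\ne0$.

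By (A3.2), this determinant is negative in the punctured core and on all the annuli $I_1$ and $I_4$. Let $\mathcal Z_0$ consist of those $v\in\mathcal Z$ for which $\zeta=0$ in the core. Then $\mathcal Z=\mathcal Z_0+\mathbb Ru$.

Take $v\in\mathcal Z_0$, and let $O$ be the largest open subset of $\mathbb B$ on which $\nabla^2v=0$. By the local statement just proved, a regular level arc of any $\partial_eu$ which meets $O$ lies in $O$. We use this twice.

First, $u$ is even in $x_2$, so $\partial_2u=0$ on the ray $\theta=0$, $0<r<1$. On that ray $\partial_2^2u=\kappa_{\theta\theta}<0$, by (A3.2) and (A3.5). Thus $O$ contains the ray, and hence all the annuli $I_1$ and $I_4$.

Second, in the turning annulus,

$$r^2\kappa_{\theta\theta}=(\phi_0'-n^2)e^{\phi_0}\cos n\theta,\qquad r^2\kappa_{r\theta}=-n(\phi_0'-1)e^{\phi_0}\sin n\theta.$$

These do not vanish together, except on the single circle where $\phi_0'=1$. Through every other point there is therefore a regular level arc of some $\partial_eu$ transversal to the circle through that point. So if $O$ contains an annulus adjoining a nonexceptional circle, it contains that circle and a neighborhood of it. Advancing from both sides, we find that $\nabla^2v=0$ almost everywhere in the turning annulus.

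Thus one component of $O$ contains all of $\mathbb B$ outside the closed crossing annuli. On it $v$ is affine. Since $v$ is continuous and vanishes on $\partial\mathbb B$, this affine function is zero.

The crossing annuli have width at most $2n_0^{-1/2}$, and $\rho_*=1$ on them. Applying the Poincaré inequality twice along radial segments gives $b^1(v)\le Cn_0^{-2}a^1(v)$. We fix $n_0$ so large that

$$a^1(v)\ge16\,b^1(v)\quad\text{for all }v\in\mathcal Z_0. \tag{A3.6}$$

**Step 4: The gap.** Suppose that b) fails for $D^1+\tau\Pi$ along a sequence $\tau\to\infty$. A weak limit of normalized counterexamples is a $v\in\mathcal Z$ with $b^1(v)=1$, $b^1(u,v)=0$ and $a^1(v)\le8$. By a), $a^1(u,v)=0$ and $a^1(u)=b^1(u)$. Thus $a^1\le8b^1$ on the plane spanned by $u$ and $v$. That plane contains a nonzero element of $\mathcal Z_0$, contradicting (A3.6). We take $D_*=D^1+\tau\Pi$ with $\tau$ large. □

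### A4. Proof of Proposition 4.3

Choose $\Lambda>1$ such that $\Lambda^{-1}I\le D_*\le\Lambda I$ and $\rho_*\le\Lambda$. Let $K$ be given by Proposition 4.1. With a small constant $c_1$ to be fixed below, define

$$\eta\triangleq2\Big(\frac{|\Omega|}k\Big)^{1/2},\qquad\delta\triangleq c_1\min\Big\{k^{-1/2},\Big(\frac{R^2}\lambda\Big)^{1/4}\Big\},\qquad\ell\triangleq\Big(\frac{8K\Lambda}{R\lambda}\Big)^{1/4}.$$

The constants are chosen in the order $c_1,c_0,C_0$. We take $c_1$ small enough that $\delta\le\eta/4$ and that (G2) and (G3) apply.

Let $Z$ be the set of points of $\eta\mathbb Z^2$ at distance at least $\eta$ from $\mathbb R^2\setminus\Omega$. Comparing areas gives $\#Z\le k/4$, so $3\#Z\le k-1$. Also $\#Z\ge ck$ for large $k$. Put

$$d(x)\triangleq\operatorname{dist}\big(x,\ Z\cup(\mathbb R^2\setminus\Omega)\big),\qquad\omega\triangleq e^{-d/\delta}.$$

We have $d\le2\eta$. For small $c_0$ and large $C_0$, (4.3) gives $2\eta/\delta\le\frac12\log R$. Hence $R^{-1/2}\le\omega\le1$.

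**Fact A4.1:** Suppose that $v\in V$, and that $v$ and $\nabla v$ have mean zero on $B(z,\delta)$ for every $z\in Z$. Then

$$\int\omega v^2\le C\delta^4\int\omega|\nabla^2v|^2,$$

with $C$ independent of $c_1$.

*Proof:* Let $f$ be $v$ or one of its first derivatives. Given $x\in\mathbb R^2$, join it by a segment to a nearest point $y$ of $Z\cup(\mathbb R^2\setminus\Omega)$. Choose points $x=x_0,\dots,x_N=y$ on the segment, spaced $\delta$ apart except for a possibly shorter last step. Put $B_i=B(x_i,\delta)$.

On $B_N$, either $f$ has mean zero or, by (G2), it vanishes on a fixed fraction of the area. The Poincaré inequality on the overlapping discs therefore gives

$$\|f\|_{L^2(B_0)}\le C\delta\sum_i\|\nabla f\|_{L^2(B_i)}.$$

Now $\omega(x)=e^{-|x-x_i|/\delta}\omega(x_i)$, and $\omega$ varies by a bounded factor on each disc. By the Cauchy-Schwarz inequality,

$$\int_{B(x,\delta)}\omega f^2\le C\delta^2\int e^{-|x-x'|/(2\delta)}\,\omega(x')|\nabla f(x')|^2\,dx'.$$

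Integrating in $x$ and dividing by $\delta^2$, we obtain $\int\omega f^2\le C\delta^2\int\omega|\nabla f|^2$. We apply this first to $v$ and then to its first derivatives. □

**Step 1: The cells and the frame.** By (G3), and by using the discs $B(z,\delta)$, we find at least $c(\delta^{-1}+k)$ disjoint discs of radius $c\delta$ in $\{x\in\Omega\mid d(x)<\delta\}$. For bounded $k$, the discs supplied by (G3) suffice.

The ratio $(\ell/\delta)^4$ is a constant times $\max\{k^2/(R\lambda),R^{-3}\}$, so it is small when $C_0$ is large. The same set therefore contains at least

$$c(\delta+k\delta^2)(R\lambda)^{1/2}$$

disjoint discs of radius $2\ell$. Considering the cases $\lambda\le k^2R^2$ and $\lambda\ge k^2R^2$ separately, we see that this is at least $c_0\Phi$ if $c_0$ is small. Moreover $\Phi\ge k\min\{C_0^{1/2},C_0^{3/2}\}$, so $c_0\Phi\ge k$ if $C_0$ is large.

Select $m$ of these discs, $B(x_i,2\ell)$. Let $U_i=B(x_i,\ell)$, $U=\bigcup U_i$ and $\Omega_0=\Omega\setminus\overline U$. In $U_i$, set

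$$D(x)=KD_*\Big(\frac{x-x_i}\ell\Big),\qquad\rho(x)=\frac R{8\Lambda}\,\rho_*\Big(\frac{x-x_i}\ell\Big).$$

Convolve $\omega$ with a Gaussian of width $\delta$, and multiply by a suitable constant. This gives a real analytic $w$ with $c\omega\le w\le\omega$. In the frame $\Omega_0$, set

$$\rho=\frac{Rw}8,\qquad D=\frac{sR^2\rho}{4K}\,I,$$

where $s\in[1,2]$ will be chosen in Step 3.

Property c) is clear. Property a) follows from Proposition 4.1 when $R$ is large. By Proposition 4.2 a) and the choice of $\ell$, each $u_i(x)\triangleq u((x-x_i)/\ell)$ is an eigenfunction of $\pi=(D,\rho)$ with eigenvalue $\lambda$.

**Step 2: The other eigenvalues.** For $v\in V$, put $E(v)\triangleq\int_{\Omega_0}w|\nabla^2v|^2$. Let $\tilde v\in V$ agree with $v$ in $\Omega_0$, depend linearly on $v$, and satisfy

$$\int_{U_i}|\nabla^2\tilde v|^2\le C\int_{B(x_i,2\ell)\setminus U_i}|\nabla^2v|^2.$$

Such a function is obtained by scaling a Sobolev extension operator which preserves affine functions. Then $v=\tilde v+\sum v_i$ with $v_i\in H_0^2(U_i)$. Since $\omega\ge e^{-1}$ on the discs $B(x_i,2\ell)$, we have $\int\omega|\nabla^2\tilde v|^2\le CE(v)$.

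Impose the $m$ conditions $b_\pi(v_i,u_i)=0$, and impose on $\tilde v$ the $3\#Z$ conditions of Fact A4.1. Let $a_U$ be the part of $a_\pi$ contributed by $U$. Using Proposition 4.2 b) and the inequality $\rho\le CR\omega$, we get

$$\begin{aligned}\lambda b_\pi(v)&\le2\lambda b_\pi(\tilde v)+\tfrac14\sum a_\pi(v_i)\\&\le2\lambda b_\pi(\tilde v)+\tfrac12a_U(\tilde v)+\tfrac12a_U(v)\\&\le C(\lambda R\delta^4+1)E(v)+\tfrac12a_U(v).\end{aligned}$$

Here $\lambda R\delta^4\le c_1^4R^3$, and $C$ does not depend on $c_1$. The frame contributes at least $R^3E(v)/(32K)$ to $a_\pi(v)$. For small $c_1$ and large $R$, we conclude that $a_\pi\ge2\lambda b_\pi$ on a subspace of codimension at most $m+k-1$. Hence

$$\lambda^{m+k}(\pi)\ge2\lambda. \tag{A4.1}$$

**Step 3: Exact multiplicity.** Suppose that an eigenfunction $v$ for $\lambda$ has $E(v)=0$. Then $\tilde v=0$, and Proposition 4.2 shows that $v$ is a combination of the $u_i$.

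Thus every $s$ for which the multiplicity exceeds $m$ has an eigenfunction $v_s$ with $E(v_s)=1$. For two such values $s\ne s'$, subtracting the two eigenvalue equations gives $\int_{\Omega_0}w\nabla^2v_s:\nabla^2v_{s'}=0$. By separability there are at most countably many such $s$. We choose any other value.

By (A4.1), $\lambda$ occupies $m$ consecutive indices among $1,\dots,m+k-1$. Since $m\ge k$, one of these indices is $k$. This proves b). □

### A5. Proof of Proposition 4.4

Fix $\lambda,k,m$, and put $q_\pi\triangleq a_\pi-\lambda b_\pi$. Call a pair *admissible* if $\lambda^k(\pi)=\lambda$ with multiplicity $m$. For $\sigma\in\{0,3\}$, call an admissible pair *$\sigma$-regular* if the functions

$$\xi_{ij}^\sigma\triangleq\sigma D\nabla^2u_i:\nabla^2u_j-\lambda\rho u_iu_j,\qquad i\le j,$$

are linearly independent for a basis $\{u_i\}$ of the eigenspace. For $\pi_h$ we have $\xi_{ij}^3=h\xi_{ij}$. Our task is therefore to find a smooth $h$ for which $\pi_h$ is $3$-regular.

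Let $\pi$ be admissible, with $b_\pi$-orthonormal eigenbasis $\{u_i\}$, and put $l_i(v)=b_\pi(u_i,v)$. For another pair $\pi'$, we seek $w_j\in V$ and numbers $F_{ij}$ such that

$$q_{\pi'}(w_j,\cdot)=\sum_iF_{ij}\,l_i,\qquad l_i(w_j)=\delta_{ij}. \tag{A5.1}$$

**Fact A5.1:** There is a neighborhood of $\pi$, in the sense of Definition 3.1, on which (A5.1) has a unique solution. The matrix $F(\pi')$ is symmetric and continuous, and the $w_j$ are weakly continuous. If $F(\pi')=0$, then $\pi'$ is admissible with eigenbasis $\{w_j\}$. With respect to the $L^\infty$ norm, $F$ is smooth, and its derivative is

$$\dot F_{ij}=\dot q(w_i,w_j). \tag{A5.2}$$

*Proof:* The map $(w,z)\mapsto\big(q_{\pi'}(w,\cdot)-\sum z_il_i,\ (l_i(w))_i\big)$, from $V\times\mathbb R^m$ to $V'\times\mathbb R^m$, is Fredholm of index zero. It is injective at $\pi'=\pi$, as is seen by testing with the $u_i$.

Suppose that $\pi_n\to\pi'$, and that $q_{\pi_n}(w_n,\cdot)=\sum z_{n,i}l_i$ with $(w_n,z_n)$ bounded. The loads $a_{\pi_n}(w_n,\cdot)$ are bounded in $L^2$, so they converge strongly in $V'$ along a subsequence. By Proposition 3.1 c), the weak limit $(w,z)$ solves the limit equation. If this limit is zero, then $a_{\pi_n}(w_n)\to0$, and the convergence is strong.

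Apply this to normalized sequences with $l_i(w_n)\to0$. It shows that injectivity is an open condition and that the solutions of (A5.1) are locally bounded. Applied to those solutions, it gives continuity.

We have $F_{ij}=q_{\pi'}(w_i,w_j)$, so $F$ is symmetric. By uniqueness, every eigenfunction for $\lambda$ is a combination of the $w_j$. Thus $F=0$ gives multiplicity exactly $m$. By Proposition 3.2 a), the indices occupied by $\lambda$ are unchanged in a small neighborhood.

Finally, smoothness follows from that of operator inversion. Since $l_i(\dot w_j)=0$, differentiating $F_{ij}=q_{\pi'}(w_i,w_j)$ gives (A5.2). □

The next fact is the stability argument of [C4, C5] in our setting.

**Fact A5.2:** Let $\pi$ be $\sigma$-regular and let $\pi_n\to\pi$. Then there are $g_n\in C_c^\infty(\Omega)$, tending uniformly to zero, such that $(e^{\sigma g_n}D_n,e^{g_n}\rho_n)$ is admissible for all large $n$.

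*Proof:* By linear independence there is a linear map $t\mapsto g(t)\in C_c^\infty(\Omega)$, defined on symmetric $m\times m$ matrices, such that $\int g(t)\xi^\sigma_{ij}=t_{ij}$. By (A5.2),

$$F(e^{\sigma g(t)}D,\ e^{g(t)}\rho)=t+O(|t|^2).$$

Let $F_n(t)$ be the corresponding matrix with $\pi_n$ in place of $\pi$. By Proposition 3.2 b) and Fact A5.1, $F_n$ is defined and continuous on a fixed small ball for large $n$, and it converges there uniformly to the displayed function.

For every sufficiently small $r$ and all large $n$, the map $t\mapsto t-F_n(t)$ therefore sends the ball $|t|\le r$ into itself. Brouwer's theorem gives a zero of $F_n$ in that ball. We let $r$ tend slowly to zero. □

Now let $\pi=(D,\rho)$ be the given pair, with the $u_i$ normalized. Their supports are disjoint, so $\pi$ is not regular when $m>1$. We correct this by a second order perturbation. Let $\{y_l\}$ be a complete $b_\pi$-orthonormal system of eigenfunctions. For $f,f'\in V'$, define

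$$Gf\triangleq\sum_{\lambda^l\ne\lambda}\frac{\langle f,y_l\rangle}{\lambda^l-\lambda}\,y_l,\qquad\Gamma(f,f')\triangleq\langle f,Gf'\rangle.$$

Put $Y_i\triangleq C_c^\infty(\{u_i\ne0\})$.

**Fact A5.3:** For $i\ne j$, the form $\Gamma$ has infinite rank on $Y_i\times Y_j$.

*Proof:* It suffices to prove this with $Y_i$ replaced by its closure in $V'$. Functions in $V$ are Hölder continuous, and $\{u_i\ne0\}$ is dense in $U_i$. Hence this closure contains the point masses on $\partial U_i$.

Consider the finite combinations $f$ of these point masses which annihilate every $y_l$ with $\lambda^l\le\lambda$. They form an infinite dimensional space. We show that if such an $f$ satisfies $\Gamma(f,Y_j)=0$, then $f=0$.

The function $v=Gf$ satisfies $q_\pi(v,\cdot)=f$ and vanishes on $U_j$. The values of the coefficients in $U_j$ are therefore irrelevant to its equation. By property c), $v$ solves a homogeneous elliptic equation with analytic coefficients on the connected open set $\Omega\setminus\bigcup_{l\ne j}\overline U_l$. Hence $v$ is analytic there, and so vanishes there. By continuity, $v=0$ on $\partial U_i$. Thus

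$$0=\langle f,v\rangle=\sum_{\lambda^l>\lambda}\frac{\langle f,y_l\rangle^2}{\lambda^l-\lambda},$$

and $f=0$. □

**Step 1: A $0$-regular pair.** A form of infinite rank cannot vanish on a product of subspaces of finite codimension. Treating the unordered pairs $\{i,j\}$ one at a time, we can therefore choose $f_{ij}\in Y_i$, for $i\ne j$, such that

$$\langle f_{ij},u_i\rangle=0,\qquad\Gamma(f_{ij},f_{ji})=-1,\qquad\Gamma(f_{ij},f_{i'j'})=0\ \text{ if }\{i,j\}\ne\{i',j'\}.$$

Choose also $f_{ii}\in Y_i$ with $\langle f_{ii},u_i\rangle=1$. For a symmetric matrix $t$ and small $\epsilon$, let

$$f_i=\epsilon\sum_{j>i}t_{ij}f_{ij}+\epsilon\sum_{j<i}f_{ij}+\epsilon^2t_{ii}f_{ii},\qquad\rho'=\rho-\lambda^{-1}\sum_i\frac{f_i}{u_i}.$$

For $\pi'=(D,\rho')$ we have $q_{\pi'}(u_j,\cdot)=f_j$. Consequently $w_j=u_j-Gf_j+O(\epsilon^2)$, and

$$F_{ij}=q_{\pi'}(w_j,u_i)=\delta_{ij}\langle f_i,u_i\rangle-\Gamma(f_i,f_j)+O(\epsilon^3).$$

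Thus $\epsilon^{-2}F$ extends smoothly to $\epsilon=0$. There its off-diagonal entries are $t_{ij}$, and its diagonal entries are $t_{ii}$ minus polynomials in the off-diagonal entries of $t$. This map of $t$ has a zero at which its derivative is invertible.

By the implicit function theorem, for each small $\epsilon\ne0$ there is a nearby $t$ at which $F=0$ and $\partial F/\partial t$ is invertible. By (A5.2), invertibility forces the products $w_iw_j$, $i\le j$, to be linearly independent. We have obtained a $0$-regular pair $(D,\rho_1)$ with $0.9\rho\le\rho_1\le1.1\rho$.

**Step 2: A $3$-regular pair.** Apply Fact A5.2, with $\sigma=0$, to the sequence $(D,(1+\frac1{10}\sin nx_1)\rho_1)$, which converges to $(D,\rho_1)$. We obtain admissible pairs with the same tensor $D$. Their eigenbases from (A5.1) converge to an eigenbasis $\{u_i\}$ of $(D,\rho_1)$. The convergence is strong in $V$, because $D$ is fixed and the loads converge strongly in $V'$.

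Suppose that infinitely many of these pairs fail to be $3$-regular. Normalize the linear relations and pass to a subsequence. We find coefficients $c_{ij}$, not all zero, such that

$$\sum_{i\le j}c_{ij}\xi^3_{ij}-\frac\lambda{10}(\sin nx_1)\,\rho_1\sum_{i\le j}c_{ij}u_iu_j\to0\quad\text{in }L^1,$$

where the $\xi_{ij}^3$ belong to $(D,\rho_1)$. Taking weak limits shows that the first sum is zero. Since $|\sin nx_1|$ converges weak* to a positive constant, it follows that $\sum c_{ij}u_iu_j=0$. This contradicts Step 1.

Hence there is a $3$-regular pair $(D,\rho_2)$ with $\rho/2\le\rho_2\le2\rho$.

**Step 3: A smooth plate.** By property a) and Proposition 3.2 c), there are smooth $h_n$ with values in $[2,R/2]$ such that $\pi_{h_n}\to(D,\rho_2)$. Fact A5.2, with $\sigma=3$, gives smooth thicknesses $\tilde h_n=e^{g_n}h_n$ for which $\pi_{\tilde h_n}$ is admissible. For large $n$ we have $1<\tilde h_n<R$.

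By Fact A5.1 and Proposition 3.1 c), the functions $\xi_{ij}^3$ of these plates converge, as distributions, to those of $(D,\rho_2)$. The limits are linearly independent. Therefore $\pi_{\tilde h_n}$ is $3$-regular for large $n$. This proves Proposition 4.4, and with it Theorem 4.2. □

### A6. Proof of Theorem 4.1 and Corollary 4.1

Extend $h$ by $1$ outside $\Omega$, and put $N(t)\triangleq\#\{j\mid\lambda^j(h)\le t\}$. The following estimate is of the type introduced in [B1].

**Fact A6.1:** Let $Q$ be a square of side $\delta$, and let $t>0$. There are at most $C\big(1+(t\delta^2\int_Qh)^{1/2}\big)$ linear conditions on $v\in H^2(Q)$ which imply

$$2t\int_Qhv^2\le\int_Q\mathbb C\nabla^2v:\nabla^2v.$$

*Proof:* If $v$ and $\nabla v$ have mean zero on a square $Q'$, the Sobolev inequality gives

$$\sup_{Q'}v^2\le C_1|Q'|\int_{Q'}\mathbb C\nabla^2v:\nabla^2v.$$

Call a dyadic subsquare $Q'$ of $Q$ *heavy* if $2C_1t|Q'|\int_{Q'}h>1$. With $X=2C_1t\delta^2\int_Qh$, generation $j$ contains at most $\min\{4^j,4^{-j}X\}$ heavy squares. Their total number is therefore at most $C\sqrt X$.

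Subdivide heavy squares until none remains. This partitions $Q$ into at most $1+C\sqrt X$ squares, and we impose three conditions on each. □

Since $h^3\ge1$, the min-max principle gives

$$N(t)\le C\sum_Q\Big(1+\Big(t\delta^2\int_Qh\Big)^{1/2}\Big), \tag{A6.1}$$

where $Q$ runs over the squares of a $\delta$-grid which meet $\Omega$. Using a single square containing $\Omega$, and noting that $\lambda^1(h)\ge c/R$, we get

$$N(t)\le C(Rt)^{1/2}\quad\text{for all }t>0. \tag{A6.2}$$

This proves the first inequality in (4.4), and it bounds $N(2\lambda)$ by a constant times the first term of the minimum (4.1).

Next define $\delta$ by $\lambda=C_2R^2\delta^{-4}$, where $C_2$ is a large constant. Let $\mu(Q)\in[1,R]$ be the mean of $h$ on a square $Q$ of the $\delta$-grid. Call $Q$ *interior* if its open concentric triple $3Q$ lies in $\Omega$. Call an interior square a *peak* if $\mu(Q')\le2\mu(Q)$ for each of its eight neighbors $Q'$.

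For a peak $Q$, take $v\in C_c^\infty(3Q)$ with $v=1$ on $Q$ and $|\nabla^2v|\le C\delta^{-2}$. Since $h^3\le R^2h$,

$$a_h(v)\le CR^2\delta^{-4}\int_{3Q}h\le17\,CR^2\delta^{-4}\,b_h(v)<\lambda b_h(v),$$

provided that $C_2$ is large. Because $\lambda=\lambda^k(h)$, there cannot be $k$ peaks with disjoint triples. Hence there are at most $9(k-1)$ peaks.

Call a square meeting $\Omega$ *terminal* if it is a peak or is not interior. By (G1), there are at most $C(k+\delta^{-1})$ terminal squares.

Every other square meeting $\Omega$ has a neighbor on which $\mu$ is more than twice as large. Following such neighbors from any square $Q$ meeting $\Omega$, we reach a terminal square in $j$ steps, where

$$1\le\mu(Q)\le2^{-j}R. \tag{A6.3}$$

At most $(2j+1)^2$ squares reach a given terminal square in $j$ steps. Therefore (A6.1) yields

$$N(2\lambda)\le CR\sum_Q\mu(Q)^{1/2}\le CR^{3/2}(k+\delta^{-1})\sum_{j\ge0}(2j+1)^22^{-j/2}\le C\big(kR^{3/2}+R\lambda^{1/4}\big).$$

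This proves (4.5).

By (A6.3) we also have $j\le\log_2R$. Every point of $\Omega$ thus lies within $C\delta\log R$ of $\partial\Omega$ or of the center of a peak. By (G1),

$$|\Omega|\le C\big(\delta\log R+k\delta^2\log^2R\big).$$

Hence $\delta^{-1}\le C\sqrt k\,\log R$, which is the second inequality in (4.4). This completes the proof of Theorem 4.1. □

**Proof of Corollary 4.1:** The upper bounds in a) follow by inserting (4.4) into (4.5). The upper bound in c) follows because $\dim G_0\psi(h)\le m(m+1)/2-1$ when $\lambda^1(h)$ has multiplicity $m$.

For the upper bound in b), let $j\le J(h,\varepsilon)$. Then $\lambda^j\le\lambda^1+j\varepsilon$. If $j\varepsilon\le\lambda^1$, we get $j\le N(2\lambda^1)\le CR^{3/2}\log R$. Otherwise (A6.2) gives $j\le N(2j\varepsilon)\le C(Rj\varepsilon)^{1/2}$, so that $j\le C\varepsilon R$.

For the lower bounds, apply Theorem 4.2 with $\lambda=c_0k^2R^2\log^4R$ and $m=\lfloor c_0\Phi(k,\lambda,R)\rfloor$. For large $C_0$, (4.3) holds and

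$$m\ge\max\big\{2,\ cR^{3/2}(k+\sqrt k\,\log R)\big\}.$$

When $k=1$, we have $J(h,\varepsilon)\ge m$ for every $\varepsilon\ge0$. Independence of the sensitivities and (2.5) give $\dim G_0\psi(h)=m(m+1)/2-1$. □
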